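\documentclass[oneside,english,reqno]{amsart}
\usepackage{amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\title{Sharp convexity thresholds for the parallel distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The parallel distance measures the gap between the sheets of a level set near a saddle point. Brereton and Pang showed that its square is locally convex at levels just below the critical one. We determine how far this convexity extends. Suppose that the Hessian at the saddle point has eigenvalues $\pm1$, that the Hessian stays within $\delta<1$ of this matrix on all of $\mathbb{R}^n$, and that distances are measured along the negative eigenspace. In every dimension and for every Morse index, the square is convex for all such functions and all levels up to the critical one exactly when $\delta\le\sqrt5-2$. For $\delta\le1/2$, the least power that is always convex is $1+4\delta/(1-\delta^2)$ at those levels, and $2/(1-\delta)$ if all levels are allowed. For $\delta>1/2$ there can be arbitrarily many strict local minimizers, so no power works. We also find both thresholds for general eigenvalues and, for Morse index one, the second threshold for other directions of negative curvature.
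\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The object of study in this paper is the following function.

\begin{defn}\label{def:pd}
(Parallel distance) For $f:\mathbb{R}^n\to\mathbb{R}$, a subspace $V$ and a level $l$, the \emph{slice} through $x$ is $S_{l,V}(x):=\{z\in x+V: f(z)\ge l\}$. The \emph{parallel distance} is
\[
g_{l,V}(x):=\diam S_{l,V}(x),
\]
with $\diam\emptyset=0$. When $V$ is spanned by a unit vector $v$, we write $g_{l,v}$.
\end{defn}

Saddle points arise as unstable solutions of differential equations and as transition states in chemistry. The mountain pass theorem \cite{AR73} suggests computing them by deforming paths, as in \cite{CM93}. Level set methods \cite{MF01,LP11,Pang11} track only a closest pair of points in two components of $\{f\le l\}$, and raise $l$ until the points meet. Pang \cite{Pang10} extended this approach to higher Morse index by minimizing diameters of slices.

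Closest pairs are awkward to compute, so Brereton and Pang \cite{BP12} proposed fixing a direction $v$ and minimizing $g_{l,v}$. Their main theorem \cite[Theorem 4.9]{BP12} concerns a $\mathcal{C}^2$ function near a nondegenerate saddle point $\bar x$ of Morse index one. It shows that $g_{l,v}^2$ is convex near $\bar x$ if $l\le f(\bar x)$ is close to $f(\bar x)$ and $v$ is close to the negative eigenvector. The neighborhood is one on which $\|\nabla^2f(x)-\nabla^2f(\bar x)\|\le\delta$, where $\delta$ is small and unspecified.

The method is intended to be useful before a quadratic model becomes accurate. It is therefore natural to ask how large $\delta$ can be, whether the square is the right power, and how accurate $v$ must be. We study these questions in the following setting.

\begin{assumption}\label{ass}
(Bounded variation of the Hessian) The matrix $H\in\mathbb{R}^{n\times n}$ is symmetric and invertible, with $m$ negative eigenvalues, $1\le m\le n-1$. Its smallest positive eigenvalue is $\lambda$, its negative eigenvalue closest to zero is $-\nu$, and $0<\delta<\min(\lambda,\nu)$. The class $\mathcal{F}(H,\delta)$ consists of the functions $f\in\mathcal{C}^2(\mathbb{R}^n)$ with $f(0)=0$, $\nabla f(0)=0$, $\nabla^2f(0)=H$ and
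\[
\|\nabla^2f(x)-H\|\le\delta\quad\text{for all }x\in\mathbb{R}^n
\]
in the operator norm. We write $\bar V$ for the span of the eigenvectors with negative eigenvalues, $W=\bar V^\perp$, and $g_l=g_{l,\bar V}$.
\end{assumption}

This assumption is in force throughout. The map $x\mapsto x-H^{-1}\nabla f(x)$ is a contraction, so $0$ is the only critical point of $f$. The answers involve the constants
\[
k=\frac{\lambda+\delta}{\lambda-\delta},\qquad K=\frac{\nu+\delta}{\nu-\delta},\qquad \delta_*=\frac{\lambda\nu}{\lambda+\nu},
\]
and the exponent
\begin{equation}\label{eq:P}
P(K)=1+K\max_{1\le a\le K}\Gamma(a),
\end{equation}
where
\[
\Gamma(a)=\frac{a^2+3\sigma(a)^2}{a\,(a^2-\sigma(a)^2)},\qquad \sigma(a)=\frac{(a-1)(K-a)}{K-1}.
\]
We always have $P(K)\ge1+K$, and equality holds if $K\le9$ (Lemma \ref{lem:elem}). Our results are as follows.

\begin{itemize}
\item[(R1)] If $\delta\le\delta_*$, then $g_l^p$ is convex for all $f\in\mathcal{F}(H,\delta)$ and all $l\in\mathbb{R}$ exactly when $p\ge P(K)$ (Theorem \ref{thm:exact}).
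\item[(R2)] If $\delta\le\min(\delta_*,\nu/2)$, then $g_l^p$ is convex for all $f\in\mathcal{F}(H,\delta)$ and all $l\le0$ exactly when $p\ge1+K-1/k$ (Theorem \ref{thm:exact}).
\item[(R3)] The square $g_l^2$ is convex for all $f\in\mathcal{F}(H,\delta)$ and all $l\le0$ exactly when $\delta^2+(3\lambda+\nu)\delta\le\lambda\nu$ (Corollary \ref{cor:square}).
\item[(R4)] If $\delta>\delta_*$, then $g_l|_W$ can have arbitrarily many strict local minimizers, with $f$ smooth and $l<0$ (Corollary \ref{cor:spurious}).
\item[(R5)] If $m=1$ and $v$ is a unit vector with $v^THv<-\delta$, then $g_{l,v}$ is quasiconvex for all $f\in\mathcal{F}(H,\delta)$ and all $l$ exactly when $\delta$ is at most
\begin{equation}\label{eq:deltav}
\delta(v):=\min_{\|w\|=1}\max\{|w^THv|,\ w^THw\}
\end{equation}
(Theorem \ref{thm:direction}).
\end{itemize}

Take $H=\diag(1,\dots,1,-1)$ as an illustration. At levels $l\le0$, the square remains convex until $\delta=\sqrt5-2$, where $K$ is the golden ratio. The fourth power is convex at every level until $\delta=1/2$. Immediately beyond this value, no strictly increasing transformation of $g_l$ need be convex. The best exponent thus jumps from a finite value to infinity. If $v$ makes an angle $\alpha$ with the negative eigenvector, the condition in (R5) reads
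\[
2\alpha+3\arcsin\delta\le\pi/2.
\]

There is also a consequence for every $\mathcal{C}^2$ function near a nondegenerate saddle point (Corollary \ref{cor:local}). The square in the convexity theorem of \cite{BP12} can be replaced by any power $p>1$. Any power $p>2$ also handles levels slightly above the critical one, which that theorem does not cover \cite[Remark 4.10]{BP12}.

To our knowledge, no explicit value of $\delta$ was known for the parallel distance. The proof in \cite{BP12} compares each term of a Hessian formula with its counterpart for the quadratic model. We instead reduce the question to a few scalars and constrain them by an interpolation inequality. This way of obtaining exact worst cases comes from performance estimation for first order methods \cite{DT14,THG17}. A sharp threshold for spurious local minimizers, similar in spirit to (R4), is known in rank one matrix recovery \cite{ZSL19}.

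\subsection{Outline of paper}
Section \ref{sec:basic} records derivative formulas and reduces convexity to a problem in the plane. Section \ref{sec:convex} proves convexity, and Section \ref{sec:tight} constructs examples showing that the exponents cannot be lowered. Section \ref{sec:direction} treats general directions, constructs spurious local minimizers, and makes a comparison with closest pairs.

\section{Basic formulas, and reduction to the plane}\label{sec:basic}

We first differentiate the parallel distance along a line. The formulas are those of \cite[Lemma 2.3]{BP12}.

\begin{lem}\label{lem:deriv}
(Derivatives along a line) Let $f\in\mathcal{C}^2(\mathbb{R}^n)$, and let $v$ be a unit vector with $v^T\nabla^2f\,v\le-\mu<0$ everywhere. Fix $x,e\in\mathbb{R}^n$ and put $G(y)=g_{l,v}(x+ye)$ for $y\in\mathbb{R}$. Then $G$ is continuous, and is $\mathcal{C}^2$ where it is positive. At such points, write the endpoints of the slice as $z_\pm=x+ye+t_\pm(y)v$ with $t_-<t_+$, and put
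\[
a_\pm=\mp v^T\nabla f(z_\pm),\qquad w_\pm=e+t_\pm'v.
\]
Then $a_\pm\ge\mu G/2$, $w_\pm^T\nabla f(z_\pm)=0$, and
\begin{equation}\label{eq:deriv}
G'=t_+'-t_-',\qquad G''=\sum_\pm\frac{w_\pm^T\nabla^2f(z_\pm)w_\pm}{a_\pm}.
\end{equation}
For $p>0$, the function $G^p$ is convex if and only if $(p-1)(G')^2+GG''\ge0$ wherever $G>0$.
\end{lem}

\begin{proof}
By strong concavity, $M(y)=\max_tf(x+ye+tv)$ is finite and continuous, and $G>0$ exactly when $M>l$. In that case $l=f(z_\mp)\le l+a_\pm G-\mu G^2/2$, so $a_\pm\ge\mu G/2$. The implicit function theorem shows that $t_\pm$ are $\mathcal{C}^2$, and differentiating $f(z_\pm)=l$ twice gives the formulas. Continuity at the zeros of $G$ follows from $\mu G^2\le8\max(M-l,0)$.

Where $G>0$, we have $(G^p)''=pG^{p-2}[(p-1)(G')^2+GG'']$. If this is nonnegative, then each $y$ satisfies $2G(y)^p\le G(y+h)^p+G(y-h)^p$ for all small $h$, the case $G(y)=0$ being trivial. A continuous function with this property is convex. The converse is clear.
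\end{proof}

\begin{defn}
(Planar class) Let $\mathcal{G}(k,K)$ be the set of $\mathcal{C}^2$ functions $F(y,t)$ on $\mathbb{R}^2$ such that, everywhere,
\[
\diag(1,-K)\preceq\nabla^2F\preceq\diag(k,-1).
\]
For a function $F$ on the plane and a level $l$, we write $G(y)$ for the length of $\{t:F(y,t)\ge l\}$, and $c(F)=\inf_y\max_tF(y,t)$.
\end{defn}

The next result explains why our constants do not depend on $n$ or $m$.

\begin{prop}\label{prop:reduce}
(Reduction to the plane) Let $p>0$. If $G^p$ is convex for all $F\in\mathcal{G}(k,K)$ and all $l$, then $g_l^p$ is convex for all $f\in\mathcal{F}(H,\delta)$ and all $l$. If the hypothesis holds for $l\le c(F)$, then the conclusion holds for $l\le0$.
\end{prop}

\begin{proof}
Since $g_l$ is constant along $\bar V$, it is enough to consider a line $y\mapsto x+ye$ with $x,e\in W$ and $\|e\|=1$. The diameter of a slice is the maximum of its widths in the unit directions $v\in\bar V$. A maximum of convex functions is convex, so it suffices to treat the $p$th power of one width. This width is the length of $\{t:F(y,t)\ge l\}$, where
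\[
F(y,t)=\max_{\eta}f(x+ye+tv+\eta)
\]
and $\eta$ ranges over $\bar V\cap v^\perp$.

The function $f$ is strongly concave along $\bar V$, so the maximizer is a $\mathcal{C}^1$ function of $(y,t)$, and $F$ is $\mathcal{C}^2$. The Hessian of $F$ is a Schur complement. Its quadratic form is
\[
(y,t)\mapsto\max_\eta\,(ye+tv+\eta)^TA(ye+tv+\eta),
\]
where $A$ is the Hessian of $f$ at the maximizer. This expression is monotone in $A$, and $H-\delta I\preceq A\preceq H+\delta I$. Hence
\[
\diag(e^THe-\delta,-n_+)\preceq\nabla^2F\preceq\diag(e^THe+\delta,-n_-),
\]
where $n_\pm=\min_\eta(v+\eta)^T(-H\pm\delta I)(v+\eta)>0$.

On $\bar V$ we have $-H+\delta I\preceq K(-H-\delta I)$, so $n_+\le Kn_-$. Also $e^THe+\delta\le k(e^THe-\delta)$. Rescaling $y$ and $t$ therefore puts $F$ in $\mathcal{G}(k,K)$, and does not affect the convexity of $G^p$. Finally, $f\ge0$ on $W$, so $c(F)\ge0$.
\end{proof}

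\section{Convexity of powers of the parallel distance}\label{sec:convex}

Fix $F\in\mathcal{G}(k,K)$, a level $l$, and a point where $G>0$. Replacing $F$ by $\rho^{-2}F(z_0+\rho\,\cdot)$ and $l$ by $\rho^{-2}l$ preserves the class, the sign of $l-c(F)$, and the values of $(G')^2$ and $GG''$. We may thus assume that the endpoints of the slice are $(0,\pm1)$. Write
\[
\nabla F(0,\pm1)=a_\pm\,(q_\pm,\mp1),\qquad a_\pm=a\mp s>0,
\]
and define
\[
u=\tfrac12(q_++q_-),\qquad r=\tfrac12(a_+q_+-a_-q_-),
\]
\[
X=a(a^2-s^2)u^2,\qquad Y=(a^2+3s^2)u^2+4rsu+r^2.
\]

\begin{lem}\label{lem:second}
(Second order bound) For every $\beta\in\mathbb{R}$,
\begin{equation}\label{eq:E}
\tfrac14a(a^2-s^2)\big[\beta(G')^2+GG''\big]\ \ge\ E_\beta:=\beta X+a^2-KY.
\end{equation}
For fixed gradients at $(0,\pm1)$, the left side tends to $E_\beta$ as the Hessians at these two points tend to $\diag(1,-K)$.
\end{lem}

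\begin{proof}
In Lemma \ref{lem:deriv} we have $t_\pm'=\pm q_\pm$. Thus $G=2$, $G'=2u$, and
\[
G''\ge\sum_\pm\frac{1-Kq_\pm^2}{a_\pm},
\]
with equality in the stated limit. Write $q_\pm=u\pm d$, so that $ad=r+su$. Then
\begin{equation}\label{eq:sums}
\begin{aligned}
\tfrac12a(a^2-s^2)\sum_\pm\frac1{a_\pm}&=a^2,\\
\tfrac12a(a^2-s^2)\sum_\pm\frac{q_\pm^2}{a_\pm}&=a^2u^2+ad(ad+2su)=Y.
\end{aligned}
\end{equation}
Substituting these identities gives \eqref{eq:E}.
\end{proof}

The two endpoints lie on the same level of the same function, so their gradients are not independent. The next lemma uses this to bound $Y$.

\begin{lem}\label{lem:Y}
(Constraints on the endpoint gradients) We have $1\le a\le K$, and:
\begin{enumerate}
\item $Y\le\Gamma(a)X+(k-1)\sigma(a)$.
\item If $l\le c(F)$, then $Y\le ka^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The function $h=F-\frac12(y^2-Kt^2)$ satisfies $0\preceq\nabla^2h\preceq\Lambda$, where $\Lambda=\diag(k-1,K-1)$. We use the standard inequality \cite[Theorem 2.1.5]{Nes04}
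\[
h(z)-h(z')-\nabla h(z')^T(z-z')\ge\tfrac12\Delta^T\Lambda^{-1}\Delta,\qquad\Delta=\nabla h(z)-\nabla h(z').
\]
It follows by comparing, at the point $z-\Lambda^{-1}\Delta$, the linear lower bound for $h$ based at $z'$ with the quadratic upper bound based at $z$.

Take $z,z'$ to be the points $(0,\pm1)$, in both orders. Then $h(z)=h(z')$ and $\Delta=\pm2(r,K-a)$, and we obtain
\[
K-a_\pm\ge\frac{r^2}{k-1}+\frac{(K-a)^2}{K-1}.
\]
With $\sigma=\sigma(a)$, these two inequalities say that
\begin{equation}\label{eq:chord}
\frac{r^2}{k-1}+|s|\le\sigma.
\end{equation}
In particular $\sigma\ge0$, so $1\le a\le K$ and $|s|\le\sigma\le a-1$.

By \eqref{eq:chord} and the arithmetic--geometric mean inequality,
\[
4|ru|\le4(\sigma-|s|)u^2+(k-1).
\]
Multiply by $|s|$ and add $r^2\le(k-1)(\sigma-|s|)$. This gives
\[
Y\le(a^2-s^2+4|s|\sigma)u^2+(k-1)\sigma.
\]
Since $|s|\le\sigma$, the coefficient of $u^2$ is at most
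\[
(a^2-s^2)\Big(1+\frac{4\sigma^2}{a^2-\sigma^2}\Big)=\Gamma(a)\,a(a^2-s^2).
\]

(2) The upper bound on $\nabla^2F$ gives
\[
F(y,\pm1+t)\le l+a_\pm(q_\pm y\mp t)+\tfrac12(ky^2-t^2).
\]
Maximizing in $t$ and then minimizing in $y$, we get $c(F)\le l+\frac12a_\pm^2(1-q_\pm^2/k)$. So $q_\pm^2\le k$, and \eqref{eq:sums} yields $Y\le ka^2$.
\end{proof}

We need three facts about the functions $\sigma$ and $\Gamma$.

\begin{lem}\label{lem:elem}
(Scalar inequalities) Let $K>1$ and $1\le a\le K$, and write $\sigma=\sigma(a)$.
\begin{enumerate}
\item $4K\sigma\le(K-1)a^2$.
\item If $K\le9$, then $\Gamma(a)\le1=\Gamma(1)$. Hence $P(K)=1+K$.
\item If $K\le3$, then $\Gamma(a)\le1-\dfrac{4\sigma}{(K+3)a^2}$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Apply the arithmetic--geometric mean inequality to $K(a-1)$ and $K-a$, whose sum is $(K-1)a$.

For the other parts, put $D=K-1$ and $x=a-1=D\tau$, where $0\le\tau\le1$. Then $\sigma=x(1-\tau)$, and
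\[
R:=a(a^2-\sigma^2)(1-\Gamma(a))=x\big[(1+x)^2-x(x+4)(1-\tau)^2\big].
\]

(2) Since $x\le8\tau$, we have $(x+4)(1-\tau)^2\le4(1+2\tau)(1-\tau)^2\le4$. Thus $R\ge x(1-x)^2\ge0$.

(3) As $a(a^2-\sigma^2)\le a^3$, it suffices to show $(K+3)R\ge4a\sigma$. Expanding gives $(K+3)R-4a\sigma=D^2\tau\Psi$, where
\[
\Psi=\frac{4\tau}{D}+(1-2\tau)^2+(D+4)(c_1+Dc_2),
\]
\[
c_1=\tau\big(2-4(1-\tau)^2\big),\qquad c_2=\tau^3(2-\tau).
\]
If $c_1+Dc_2\ge0$, then $\Psi\ge0$. Otherwise $c_1<0$, so $\tau<0.3$, which implies $6c_2\le\tau$. Therefore $4\tau/D+6Dc_2$ is nonincreasing for $0<D\le2$. Using first $D+4\le6$ and then this monotonicity, we get
\[
\Psi\ge2\tau+(1-2\tau)^2+6c_1+12c_2=(1-7\tau)^2+3\tau^2(1-4\tau^2)\ge0.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:convex}
(Convex powers) Let $\delta\le\delta_*$ and $f\in\mathcal{F}(H,\delta)$.
\begin{enumerate}
\item If $p\ge P(K)$, then $g_l^p$ is convex on $\mathbb{R}^n$ for every $l\in\mathbb{R}$.
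\item If $\delta\le\nu/2$ and $p\ge1+K-1/k$, then $g_l^p$ is convex on $\mathbb{R}^n$ for every $l\le0$.
\end{enumerate}
\end{thm}

\begin{proof}
The condition $\delta\le\delta_*$ is equivalent to $\delta^2\le(\lambda-\delta)(\nu-\delta)$, that is, to
\begin{equation}\label{eq:four}
(k-1)(K-1)\le4.
\end{equation}
By Proposition \ref{prop:reduce} and Lemmas \ref{lem:deriv} and \ref{lem:second}, we must show that $E_{p-1}\ge0$. Since $X\ge0$, we may take the smallest allowed $p$. Put $\beta=p-1$. Lemma \ref{lem:Y}(1) gives
\begin{equation}\label{eq:affine}
E_\beta\ge\big[\beta-K\Gamma(a)\big]X+\big[a^2-K(k-1)\sigma\big].
\end{equation}
The second bracket is nonnegative by \eqref{eq:four} and Lemma \ref{lem:elem}(1).

(1) For $\beta=P(K)-1$, the first bracket is nonnegative by \eqref{eq:P}.

(2) Here $K\le3$, $\beta=K-1/k$ and $l\le c(F)$. If $X\ge ka^2$, then Lemma \ref{lem:Y}(2) gives
\[
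E_\beta\ge(Kk-1)a^2+a^2-Kka^2=0.
\]
Suppose that $0\le X\le ka^2$. The right side of \eqref{eq:affine} is affine in $X$ and nonnegative at $X=0$. Its value at $X=ka^2$ is
\[
Kka^2\Big[1-\Gamma(a)-\frac{(k-1)\sigma}{ka^2}\Big].
\]
By \eqref{eq:four}, $(k-1)/k\le4/(K+3)$. This value is therefore nonnegative by Lemma \ref{lem:elem}(3).
\end{proof}

In the next statement, slices are intersected with a neighborhood $U'$ of the saddle point, as they are in \cite{BP12}.

\begin{cor}\label{cor:local}
(Local convexity) Let $f$ be $\mathcal{C}^2$ near a critical point $\bar x$ whose Hessian $H$ is invertible and indefinite, and let $p>1$. There are convex neighborhoods $U\subset U'$ of $\bar x$ and $\gamma>0$ such that $g_l^p$ is convex on $U$ for $f(\bar x)-\gamma<l\le f(\bar x)$. If $p>2$, they can be chosen so that this holds for $|l-f(\bar x)|<\gamma$. When $m=1$, the same is true of $g_{l,v}$ for each fixed unit vector $v$ with $v^THv<0$.
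\end{cor}

\begin{proof}
Assume that $\bar x=0$ and $f(0)=0$. As $\delta\searrow0$, the exponents in Theorem \ref{thm:convex} tend to $2$ and $1$. Choose $\delta$ so that the relevant part applies to $p$.

Let $\bar f(x)=\frac12x^THx$, and let $\chi$ be smooth, compactly supported, and equal to $1$ on the unit ball. The derivatives of $f-\bar f$ of order $j\le2$ are $o(\|x\|^{2-j})$. So $\tilde f=\bar f+\chi(\cdot/\rho)(f-\bar f)$ lies in $\mathcal{F}(H,\delta)$ for small $\rho$. It equals $f$ on the ball $U'$ of radius $\rho$. If $y\in W$, $\eta\in\bar V$ and $\tilde f(y+\eta)\ge l$, then
\[
(\nu-\delta)\|\eta\|^2\le(\|H\|+\delta)\|y\|^2-2l.
\]
The slices of $\tilde f$ thus lie in $U'$ when $\|y\|$ and $|l|$ are small, and the first two claims follow. For the last, use a basis consisting of $v$ and a basis of $(Hv)^\perp$. In these coordinates, $v$ is the negative eigenvector.
\end{proof}

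\section{Tightness of the exponents}\label{sec:tight}

Let $\mathcal{O}$ be an open convex set of symmetric matrices. We call a function \emph{$\mathcal{O}$-admissible} if it is $\mathcal{C}^\infty$ and all its Hessians lie in one compact subset of $\mathcal{O}$. We use the sets
\[
\mathcal{O}_H=\{A:\|A-H\|<\delta\},\qquad\mathcal{O}_{k,K}=\{A:\diag(1,-K)\prec A\prec\diag(k,-1)\}.
\]
A standard logarithmic cutoff allows the Hessian at a point to be prescribed.

\begin{lem}\label{lem:surgery}
(Changing the Hessian at a point) Let $f$ be $\mathcal{O}$-admissible, let $B\in\mathcal{O}$, and let $z$ be a point. For all small $\rho>0$, there is an $\mathcal{O}$-admissible $\tilde f$ with
\[
\tilde f(z)=f(z),\qquad\nabla\tilde f(z)=\nabla f(z),\qquad\nabla^2\tilde f(z)=B.
\]
Moreover, $\tilde f=f$ outside the ball of radius $\rho$ about $z$, and $\sup|\tilde f-f|=O(\rho^2)$.
\end{lem}

\begin{proof}
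Take $z=0$ and $A=\nabla^2f(0)$. Let $\theta:\mathbb{R}\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $0<\epsilon\le1$, put $\chi(x)=\theta(\epsilon\log(\|x\|/\rho))$, with $\chi(0)=1$, and
\[
\tilde f(x)=f(x)+\tfrac12\chi(x)\,x^T(B-A)x.
\]
The derivatives of $\chi$ of order $j=1,2$ are $O(\epsilon\|x\|^{-j})$, uniformly in $\rho$. Hence, for $\|x\|\le\rho$,
\[
\nabla^2\tilde f(x)=\big[(1-\chi(x))A+\chi(x)B\big]+\big[\nabla^2f(x)-A\big]+O(\epsilon).
\]
For small $\rho$ and $\epsilon$, this is uniformly close to the segment $[A,B]\subset\mathcal{O}$.
\end{proof}

Planar examples can be transferred to every dimension and Morse index.

\begin{lem}\label{lem:lift}
(Lifting from the plane) Let $F$ be $\mathcal{O}_{\diag(\lambda,-\nu)}$-admissible with $F(0)=0$ and $\nabla F(0)=0$, and let $l\ne0$. Let $e$ be a unit eigenvector of $H$ for $\lambda$. There is a $\mathcal{C}^\infty$ function $f\in\mathcal{F}(H,\delta)$ with $g_l(ye)=G(y)$ for all $y$. Moreover, $g_l(ye+\xi)>G(y)$ whenever $G(y)>0$ and $0\ne\xi\in W\cap e^\perp$.
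\end{lem}

\begin{proof}
Let $\delta'=\sup\|\nabla^2F-\diag(\lambda,-\nu)\|<\delta$, and let $\bar v$ be a unit eigenvector for $-\nu$. For $\xi\in W\cap e^\perp$ and $\eta\in\bar V\cap\bar v^\perp$, define
\[
f(ye+\xi+t\bar v+\eta)=F(y,t)+\tfrac12\xi^TH\xi+\tfrac12\eta^T(H-\delta'I)\eta.
\]
This function is $\mathcal{O}_H$-admissible.

Consider a nonempty slice through $ye+\xi$. Its part with $\eta=0$ is an interval $[t_-,t_+]$, and all its points have $t\in[t_-,t_+]$. Since $F_{tt}\ge-(\nu+\delta')$, each point of the slice satisfies
\[
0\le f-l\le\tfrac12(\nu+\delta')\big[(t-t_-)(t_+-t)-\|\eta\|^2\big].
\]
So the slice lies in the ball that has this interval as a diameter. It follows that $g_l(ye+\xi)$ is the length of $\{t:F(y,t)\ge l-\frac12\xi^TH\xi\}$, which gives both claims about $g_l$.

Finally, use Lemma \ref{lem:surgery} to make $\nabla^2f(0)=H$. Since $l\ne0$, the set $\{f\ge l\}$ does not change if $\rho$ is small.
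\end{proof}

\begin{prop}\label{prop:lower}
(Failure of smaller powers) Let $0<\delta<\min(\lambda,\nu)$ and $p>0$.
\begin{enumerate}
\item If $p<P(K)$, there are a $\mathcal{C}^\infty$ function $f\in\mathcal{F}(H,\delta)$ and $l>0$ for which $g_l^p$ is not convex.
\item If $p<1+K-1/k$, there is such an example with $l<0$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $\beta=p-1$, and consider
\[
F(y,t)=\tfrac12\kappa y^2-\phi(t).
\]
Here $1<\kappa<k$, the function $\phi$ is smooth, $\phi''$ takes values in a compact subset of $(1,K)$, $\min\phi=0$, and $\phi(1)=\phi(-1)$. For $y_0>0$ and $l=\frac12\kappa y_0^2-\phi(1)$, the slice at $y_0$ has endpoints $(y_0,\pm1)$. In the notation of Section \ref{sec:convex},
\[
a=\frac12\int_{-1}^1\phi''\,dt,\qquad s=-\frac12\int_{-1}^1t\phi''\,dt,\qquad r=0,\qquad u=\frac{\kappa y_0a}{a^2-s^2},
\]
so
\begin{equation}\label{eq:Eex}
E_\beta=\big[\beta a(a^2-s^2)-K(a^2+3s^2)\big]u^2+a^2.
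\end{equation}

It is enough to make $E_\beta<0$ with $l$ of the required sign. Indeed, $F$ is $\mathcal{O}_{k,K}$-admissible, so Lemma \ref{lem:surgery} lets us bring its Hessians at $(y_0,\pm1)$ arbitrarily close to $\diag(1,-K)$. By Lemmas \ref{lem:deriv} and \ref{lem:second}, $G^p$ is then not convex. Translate in $t$ to put the saddle point at the origin. The function $F(\sqrt{\lambda-\delta}\,y,\sqrt{\nu-\delta}\,t)$ now satisfies the hypotheses of Lemma \ref{lem:lift}.

(1) Let $a_0$ maximize $\Gamma$ on $[1,K]$, and put $\tau=(a_0-1)/(K-1)$. Suppose for a moment that $\phi''$ equals $K$ on $[-1,-1+2\tau]$ and $1$ on the rest of $[-1,1]$. Then $a=a_0$ and $s=(K-1)\tau(1-\tau)=\sigma(a_0)$. The bracket in \eqref{eq:Eex} is negative because $\beta<K\Gamma(a_0)$.

The bracket stays negative when this step function is approximated in $L^1[-1,1]$ by a smooth function on $\mathbb{R}$ with values in a compact subset of $(1,K)$. The two constants of integration give $\phi(1)=\phi(-1)$ and $\min\phi=0$. For large $y_0$, we have $E_\beta<0$ and $l>0$.

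(2) Take $\phi(t)=at^2/2$ with $1<a<K$, and $y_0=\kappa^{-1/2}$. Then $l=(1-a)/2<0$, $s=0$, and $E_\beta=(\beta a-K)\kappa+a^2$. As $a\searrow1$ and $\kappa\nearrow k$, this tends to $(\beta-K)k+1<0$.
\end{proof}

\begin{thm}\label{thm:exact}
(Exact exponents) Let $\delta\le\delta_*$ and $p>0$.
\begin{enumerate}
\item The function $g_l^p$ is convex for all $f\in\mathcal{F}(H,\delta)$ and all $l\in\mathbb{R}$ if and only if $p\ge P(K)$.
\item Suppose also that $\delta\le\nu/2$, which is automatic if $\lambda\le\nu$. Then $g_l^p$ is convex for all $f\in\mathcal{F}(H,\delta)$ and all $l\le0$ if and only if $p\ge1+K-1/k$.
\end{enumerate}
\end{thm}

\begin{proof}
Combine Theorem \ref{thm:convex} and Proposition \ref{prop:lower}.
\end{proof}

\begin{cor}\label{cor:square}
(Threshold for the square) Let $0<\delta<\min(\lambda,\nu)$. The function $g_l^2$ is convex for all $f\in\mathcal{F}(H,\delta)$ and all $l\le0$ if and only if
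\[
\delta^2+(3\lambda+\nu)\delta\le\lambda\nu.
\]
For $\lambda=\nu=1$, this says $\delta\le\sqrt5-2$.
\end{cor}

\begin{proof}
The inequality is equivalent to $k(K-1)\le1$, that is, to $2\ge1+K-1/k$. It is necessary by Proposition \ref{prop:lower}(2). It implies \eqref{eq:four} and $K\le3$, so it is sufficient by Theorem \ref{thm:convex}(2).
\end{proof}

The scaling $f\mapsto\rho^2f(\cdot/\rho)$ preserves $\mathcal{F}(H,\delta)$ and replaces $l$ by $\rho^2l$. The failures in this section and the next can therefore be placed arbitrarily near the saddle point and the critical level.

\section{Dependence on $v$, and spurious local minimizers}\label{sec:direction}

We now consider Morse index one and let the direction vary. Write $\bar v$ for a unit negative eigenvector of $H$. We first evaluate the quantity $\delta(v)$ in \eqref{eq:deltav}.

\begin{prop}\label{prop:deltav}
(Values of $\delta(v)$) Let $m=1$.
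\begin{enumerate}
\item For every unit vector $v$, we have $\delta(v)\le\delta(\bar v)=\delta_*$.
\item If $H=\diag(1,\dots,1,-1)$ and $v$ makes an angle $\alpha<\pi/4$ with $\bar v$, then $\delta(v)=\sin(\pi/6-2\alpha/3)$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Put $c=\lambda/(\lambda+\nu)$, so that $\nu c=\lambda-(\lambda+\nu)c^2=\delta_*$. Let $w$ be a unit vector. If $|w^T\bar v|\ge c$, then $|w^TH\bar v|\ge\delta_*$. Otherwise $w^THw\ge\delta_*$. So $\delta(\bar v)\ge\delta_*$.

Next, let $e$ be a unit eigenvector for $\lambda$, and consider the arc of the unit circle through $\bar v$ with endpoints $c\bar v\pm\sqrt{1-c^2}\,e$. On this arc, $w^THw\le\delta_*$. The mean of $w^THv$ over the two endpoints is $-\delta_*\bar v^Tv$, and this value is attained on the arc. Hence $\delta(v)\le\delta_*$.

(2) Suppose that $w$ makes an angle $\theta\le\pi/2$ with $\bar v$. Then $w^THw=\cos(\pi-2\theta)$. If $\theta+\alpha\le\pi/2$, the least possible value of $|w^THv|$ is $\cos(\theta+\alpha)$. The first expression increases with $\theta$ and the second decreases. They agree at $\theta=(\pi-\alpha)/3$, which gives the formula.
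\end{proof}

\begin{thm}\label{thm:direction}
(Threshold for quasiconvexity) Let $m=1$, let $v$ be a unit vector, and let $0<\delta<\min(\lambda,-v^THv)$.
\begin{enumerate}
\item If $\delta<\delta(v)$, there is $p=p(H,v,\delta)\ge1$ such that $g_{l,v}^p$ is convex for all $f\in\mathcal{F}(H,\delta)$ and all $l$.
\item If $\delta\le\delta(v)$, then $g_{l,v}$ is quasiconvex for all $f\in\mathcal{F}(H,\delta)$ and all $l$.
\item If $\delta>\delta(v)$, then for every $N$ there are an $\mathcal{O}_H$-admissible $f\in\mathcal{F}(H,\delta)$ and $l<0$ such that $g_{l,v}|_{v^\perp}$ has at least $N$ strict local minimizers with distinct positive values. In particular, $g_{l,v}$ need not be quasiconvex.
\end{enumerate}
\end{thm}

\begin{proof}
(1) We use Lemma \ref{lem:deriv} with $\mu=-v^THv-\delta$. At a point where $G>0$, let $A$ be the mean of $\nabla^2f$ over the slice, so that $\nabla f(z_+)-\nabla f(z_-)=GAv$. Put
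\[
w=\frac{a_+w_++a_-w_-}{a_++a_-}.
\]
Since $w_+-w_-=G'v$, we have $\|w_\pm-w\|\le|G'|$ and
\[
w^T\nabla f(z_+)=\frac{a_+a_-G'}{a_++a_-}=w^T\nabla f(z_-).
\]
Thus $w^TAv=0$, and so $|w^THv|\le\delta\|w\|$. As $\delta<\delta(v)$, the definition of $\delta(v)$ forces $w^THw\ge\delta(v)\|w\|^2$.

Put $\epsilon=\delta(v)-\delta$, $L=\|H\|+\delta$ and $C=L+L^2/\epsilon$. Then
\[
w_\pm^T\nabla^2f(z_\pm)w_\pm\ge\epsilon\|w\|^2-2L\|w\||G'|-L(G')^2\ge-C(G')^2.
\]
By \eqref{eq:deriv} and $a_\pm\ge\mu G/2$, we get $GG''\ge-4C(G')^2/\mu$. So $p=1+4C/\mu$ works.

(2) For $0<\epsilon<1$, part (1) applies to $(1-\epsilon)f+\frac\epsilon2x^THx\in\mathcal{F}(H,(1-\epsilon)\delta)$. Its parallel distance is therefore quasiconvex. It converges pointwise to $g_{l,v}$ as $\epsilon\searrow0$, by the continuity argument of Lemma \ref{lem:deriv} with $\epsilon$ as the parameter. Quasiconvexity passes to pointwise limits.

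(3) \textbf{Step 1: a degenerate critical point.} Choose a unit vector $w$ with $|w^THv|<\delta$ and $w^THw<\delta$. Let $Z$ be a symmetric orthogonal matrix with $Zv=w$, and put $A=H-(w^THv)Z$. Then $A\in\mathcal{O}_H$, and $w$ lies in the hyperplane $T=(Av)^\perp$.

The matrix $A$ has $n-1$ positive eigenvalues and $v^TAv<0$, so $A$ is positive definite on $T$. On the other hand, $w^T(H-\delta'I)w<0$ for some $\delta'\in(0,\delta)$. The segment from $A$ to $H-\delta'I$ therefore contains a matrix $B\in\mathcal{O}_H$ whose quadratic form on $T$ is positive semidefinite and singular.

Start with $\frac12x^TAx$ and the level $l=\frac12v^TAv<0$. Use Lemma \ref{lem:surgery} on three disjoint balls to make the Hessian equal to $B$ at $\pm v$ and to $H$ at $0$. Call the result $f_0$, and let $g$ be its parallel distance restricted to $v^\perp$. The slice through $0$ has endpoints $\pm v$, with gradients $\pm Av$. For any $e\in v^\perp$, both vectors $w_\pm$ of Lemma \ref{lem:deriv} equal the projection of $e$ onto $T$ along $v$. By \eqref{eq:deriv}, $\nabla g(0)=0$, and $Q=\nabla^2g(0)$ is positive semidefinite and singular.

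\textbf{Step 2: small perturbations of $g$ can be realized.} Fix a smooth function $\omega$, compactly supported in $(0,2)$ and equal to $1$ near $1$. For a smooth function $\zeta$ on $v^\perp$ supported near $0$, put
\[
f(y+tv)=f_0\big(y+(t-\zeta(y)\omega(t))v\big),\qquad y\in v^\perp.
\]
Suppose that the support and the $\mathcal{C}^2$ norm of $\zeta$ are small enough. Then $f-f_0$ is small in $\mathcal{C}^2$ and vanishes near $0$, so $f$ is $\mathcal{O}_H$-admissible and lies in $\mathcal{F}(H,\delta)$. The upper endpoint $t_+(y)$ of each slice is replaced by $t_+(y)+\zeta(y)$, and the lower endpoint does not move. The parallel distance of $f$ is thus $g+\zeta$.

\textbf{Step 3: the choice of $\zeta$.} Let $e$ be a unit vector in the kernel of $Q$, and write $y=y_1e+y'$ with $y'\perp e$. Let $\psi\in\mathcal{C}^\infty(\mathbb{R})$ have $N$ strict local minimizers in $(-1,1)$ with distinct values. With $\chi$ as in the proof of Corollary \ref{cor:local}, set
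\[
\zeta(y)=\chi(y/\rho)\Big[g(0)+\tfrac12y^TQy-g(y)+\rho^3\psi(y_1/\rho)+\rho\|y'\|^2\Big].
\]
Since $g$ is smooth near $0$, Taylor's theorem gives $\|\zeta\|_{\mathcal{C}^2}=O(\rho)$. So Step 2 applies for small $\rho$. For $\|y\|<\rho$,
\[
(g+\zeta)(y)=2+\rho^3\psi(y_1/\rho)+\tfrac12(y')^TQy'+\rho\|y'\|^2,
\]
and this function has the required minimizers. A quasiconvex function has at most one strict local minimizer.
\end{proof}

\begin{cor}\label{cor:spurious}
(Spurious minimizers for every Morse index) Let $1\le m\le n-1$ and $\delta_*<\delta<\min(\lambda,\nu)$. For every $N\ge2$, there are a $\mathcal{C}^\infty$ function $f\in\mathcal{F}(H,\delta)$ and $l<0$ such that $g_l|_W$ has at least $N$ strict local minimizers with distinct values. For this $f$ and $l$, no strictly increasing function of $g_l$ is convex.
\end{cor}

\begin{proof}
By Proposition \ref{prop:deltav}(1), Theorem \ref{thm:direction}(3) applies in the plane to $\diag(\lambda,-\nu)$ and its negative eigenvector. Lift the resulting function by Lemma \ref{lem:lift}. Each of the $N$ strict local minimizers $y$ of $G$ gives a strict local minimizer $ye$ of $g_l|_W$. A strictly increasing transformation preserves these minimizers.
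\end{proof}

Finally, we show that the closest pair problem, which the parallel distance was meant to replace, can be well behaved where the parallel distance is not. For the matrix below, $\delta_*=1/2$.

\begin{prop}\label{prop:pairs}
(Comparison with closest pairs) Let $H=\diag(1,\dots,1,-1)$, $\delta<1/\sqrt2$, $f\in\mathcal{F}(H,\delta)$ and $l<0$. The set $\{f=l\}$ consists of two sheets. The distance between a point of one sheet and a point of the other has exactly one critical pair, which is its global minimizer.
\end{prop}

\begin{proof}
Since $f\ge0$ on $W$, the sheets are graphs $z_\pm(y)=(y,t_\pm(y))$ with $t_-<0<t_+$. From $f(z_\pm)<0$ we get $(1+\delta)t_\pm^2\ge(1-\delta)\|y\|^2$. So $D(y,y')=\|z_+(y)-z_-(y')\|$ is coercive and $\mathcal{C}^1$.

At a critical pair, let $v=(z_+-z_-)/D$, and let $\alpha<\pi/2$ be its angle with the last coordinate vector. Then $v$ is normal to both sheets, so $\nabla f(z_\pm)=\mp a_\pm v$. The last coordinates show that $a_\pm>0$. The mean Hessian $A$ over $[z_-,z_+]$ thus satisfies $Av=-\mu v$ for some $\mu>0$. Therefore
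\[
\delta^2\ge\|Hv+\mu v\|^2=1-2\mu\cos2\alpha+\mu^2,
\]
which gives $\cos2\alpha\ge\sqrt{1-\delta^2}>\delta$.

Every unit vector $w\perp v$ satisfies $w^THw\ge1-2\sin^2\alpha>\delta$. So $\nabla^2f(z_\pm)$ is positive definite on $v^\perp$. Near $z_\pm$, the sheets then bend strictly away from the slab between their tangent hyperplanes. Every critical pair is thus a strict local minimizer.

By Courant's theorem \cite[Chapter II, Theorem 1.1]{Str08}, a coercive $\mathcal{C}^1$ function on a Euclidean space with two strict local minimizers has a critical point that is not a local minimizer. Hence there is only one critical pair.
\end{proof}

\section{Conclusion}

For functions whose Hessian stays within $\delta$ of $H$ on $\mathbb{R}^n$, the parallel distance along the negative eigenspace has a sharp transition at $\delta_*=\lambda\nu/(\lambda+\nu)$. Up to and including this value, one explicit power is convex at every level. Beyond it there can be arbitrarily many local minimizers, although $f$ still has only one critical point. The square loses convexity earlier, so a higher power does enlarge the range in which the subproblem is convex.

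The negative results concern the subproblem with $l$ and the direction held fixed. They do not show that an algorithm which updates both must fail. Two exponents also remain undetermined. When $\nu/2<\delta\le\delta_*$, which requires $\lambda>\nu$, we have only placed the best exponent for $l\le0$ between $1+K-1/k$ and $P(K)$. For directions other than the eigenvector, we have found the exact threshold for quasiconvexity, but not the best exponent.

\end{document}
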